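# Optimal Matrix Completion with Hierarchical Graph Side Information up to Logarithmic Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a discrete $n\times m$ rating matrix from sparse noisy entries and a hierarchical social graph. Known efficient algorithms that attain the optimal sample complexity treat a bounded number of user groups. When they exploit linear relations among the groups' rating vectors, they are given those relations. We remove both restrictions. For matrices of rank $o(\log\min\{m,n\})$ over a finite field or the rationals, subject to a mild regularity condition, and for hierarchies of any depth, we determine the sharp threshold of each matrix and attain it in polynomial time. The result also holds for nonlinear relations. Under the standard exponential hardness assumption for decoding random linear codes, the optimal sample complexity is not attainable in polynomial time at superlogarithmic rank. The main step is a polynomial-time algorithm that learns a mixture of $N$ discrete distributions with bounded densities from samples of length $O(\log N/\Delta)$, where $\Delta$ is their smallest squared distance.

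## 1 Introduction

A social graph reveals which users of a recommender system are alike, and so reduces the number of ratings needed to complete the rating matrix. The reduction was first quantified for communities with unrelated rating vectors [3, 4]. Elmahdy, Ahn, Suh and Mohajer [1] found a further gain when the rating vectors of different groups are linearly dependent. Each column is then a codeword, and the ratings of one group carry information about the others. They determined the optimal sample complexity for a constant number of groups [1, 2]. They also attained it efficiently for a binary matrix of rank four, with the relation $v_3=v_1\oplus v_2$ in each of two clusters.

That work presents its model as a first step toward optimal low-rank completion and toward a universal algorithm. For either goal the relations must be learned from the data, and this becomes difficult when the rank $R$ grows. At the threshold, an item may be rated by only $O(\log m)$ users, spread over $k$ groups, where $k$ may be a power of $n$. A relation can involve $R+1$ groups, and typically no item is rated by all of them. Testing such relations one at a time can require $k^{\Omega(R)}$ items.

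**Contributions:** We show that unknown relations cost nothing in sample complexity, up to logarithmic rank, even for polynomial-time algorithms.

Theorem 1 gives the threshold of an individual matrix in terms of the minimum distance of its column code and the quality of the graph. Theorem 2 attains this threshold without knowledge of the code, the hierarchy or the edge probabilities. The gain from the relations, a constant factor in [1, 2], can now be a power of $n$. Logarithmic rank is the limit under a standard hardness assumption (Remark 3). The algorithm rests on Theorem 3, a result on learning mixtures.

**Related works:** The algorithms of [1, 3, 4, 5] are analyzed for boundedly many groups. Without a graph, Saunderson, Fazel and Hassibi [6] complete noiseless matrices over $\mathbb F_2$ by searching for low-weight relations. Their general guarantee takes time $n^{O(R)}$; see also [7]. For incoherent real matrices, recent work determines the sample complexity up to constant factors [8, 9].

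Mixture models were applied to collaborative filtering in [10]. Learning $N$ discrete components with no separation requires samples of length $2N-1$ [11]. The closest work on separated components concerns spherical Gaussians. Liu and Li [12] obtain polynomial time at separation $(\log N)^{1/2+c}$. Diakonikolas and Kane [13] reach the optimal order $\sqrt{\log N}$ when the largest distance between components is comparable to the smallest. We need the optimal order without this comparability, since two columns may differ on one group or on all of them.

We take from [12, 13] the idea of representing high moments by successive projections. We add truncation, which makes distant components harmless, and a procedure that extracts better centers from the resulting subspace. The extraction is related to the conditioning arguments of [14, 15] and uses sequential sampling as in [16]. Our graph clustering follows Fei and Chen [17], and our leave-one-out refinement follows Gao et al. [18].

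**Notations:** Logarithms are natural, and $[n]=\{1,\dots,n\}$. We write $d_{\rm H}$ for Hamming distance and $|z|$ for the Euclidean norm of a vector. Limits are taken as $\min\{m,n\}\to\infty$.

## 2 Problem Formulation

**Setting:** Ratings lie in an alphabet $\mathcal A$ of fixed size $q\ge2$. The $n$ users form $k\ge2$ groups of size $h=n/k$, and $\sigma(i)$ is the group of user $i$. The groups have distinct rating vectors $v_1,\dots,v_k\in\mathcal A^m$, and row $i$ of the rating matrix $M$ is $v_{\sigma(i)}$.

The *pattern* of item $j$ is $(v_1(j),\dots,v_k(j))$. Given an integer $N$, a pattern is *frequent* if at least $m/N$ items have it. The relations among the groups are described by a *code* $\mathcal C\subseteq\mathcal A^k$, defined in one of two ways.

- **Low-rank model.** The alphabet lies in a field, either a fixed finite field or $\mathbb Q$. The code consists of the vectors of $\mathcal A^k$ in the span of the patterns. We call $M$ *$N$-regular* if its rank $R$ satisfies $q^R\le N$ and the frequent patterns span all patterns.
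- **Unstructured model.** The code is the set of patterns that occur. We call $M$ *$N$-regular* if $k\le N$ and all these patterns are frequent.

In both models $k,|\mathcal C|\le N$. We assume $|\mathcal C|\ge2$.

The spanning condition holds whenever every nonzero vector in the row space has at least $q^Rm/N$ nonzero entries. Indeed, if it fails, some such vector vanishes on all items with frequent patterns.

The relevant distances are
$$D=h\min_{x\ne x'\in\mathcal C}d_{\rm H}(x,x'),\qquad d_{ab}=d_{\rm H}(v_a,v_b).$$
Regularity gives $D\ge n/N$ and $d_{ab}\ge m/N$. We need no other lower bound on them.

**Problem of interest:** We wish to recover $M$ from partial ratings $Y$ and a graph $\mathcal G$. Each entry is observed independently with probability $p$. An observed entry is correct with probability $1-\theta$ and is otherwise uniform over the other symbols, where $\theta\in(0,1-1/q)$ is fixed. We denote this channel by $P_\theta(y\mid x)$.

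The groups are the leaves of a rooted tree of any depth, in which nodes at the same depth have equally many children. Users in groups $a$ and $b$ are joined independently with probability $Q_{ab}>0$, which depends only on the depth of the lowest common ancestor of $a$ and $b$. Put $\alpha=Q_{aa}$ and $\beta=\max_{a\ne b}Q_{ab}$. For a constant $A_0$, we assume
$$h\alpha\le A_0\log n,\qquad h(\alpha-\beta)\ge \frac{\log n}{A_0},\qquad h\sum_bQ_{ab}=o(\log^2n).\tag{1}$$
This includes graphs that do not by themselves determine the groups exactly.

**Performance metric:** To assign a threshold to an individual matrix, we use a local minimax error. Let $\mathcal M(M)$ consist of the matrices obtained by replacing the patterns of at most $m/N^2$ items with members of $\mathcal C$, and then permuting users and items. The graph follows the permuted groups. Define
$$P_e(\psi)=\max_{M'\in\mathcal M(M)}\mathbb P_{M'}[\psi(Y,\mathcal G)\ne M'].$$

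## 3 Optimal sample complexity

The information in the ratings and in the graph is measured by
$$I_\theta=\Big(\sqrt{1-\theta}-\sqrt{\tfrac{\theta}{q-1}}\Big)^2,\qquad I_r=-\log(1-pI_\theta),\qquad J_{ab}=\frac h2\sum_{c=1}^k\big(\sqrt{Q_{ac}}-\sqrt{Q_{bc}}\big)^2.$$

**Theorem 1 (Information-theoretic limits).** *For every $\epsilon\in(0,1)$ there is $\kappa=\kappa(\epsilon,q,\theta,A_0)>0$ with the following property. Assume (1), and let $M$ be $N$-regular with $N=\lfloor\min\{m,n\}^\kappa\rfloor$. If*
$$I_rD\ge(1+\epsilon)\log m\quad\text{and}\quad\min_{a\ne b}\,(I_rd_{ab}+J_{ab})\ge(1+\epsilon)\log n,\tag{2}$$
*then some estimator has $P_e(\psi)\to0$. If*
$$I_rD\le(1-\epsilon)\log m\quad\text{or}\quad\min_{a\ne b}\,(I_rd_{ab}+J_{ab})\le(1-\epsilon)\log n,\tag{3}$$
*then $P_e(\psi)\to1$ for every estimator, even one that knows $\mathcal C$ and $Q$.*

*Proof outline.* Achievability follows from Theorem 2. Under the first condition in (3), some item is confused between two nearest codewords. Under the second, many pairs of users can be exchanged without lowering the likelihood. Complete proofs of all theorems are in the supplementary material. ∎

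**Theorem 2 (Guarantees of the proposed algorithm).** *For every $\epsilon\in(0,1)$ there is $\kappa=\kappa(\epsilon,q,\theta,A_0)>0$ such that, with $N=\lfloor\min\{m,n\}^\kappa\rfloor$, the algorithm of Section 4 runs in time polynomial in $m$ and $n$ and returns $M$ with probability $1-o(1)$. The guarantee is uniform over $N$-regular matrices satisfying (1) and (2). Besides $Y$ and $\mathcal G$, the algorithm receives only $k,p,\theta,N$ and the choice of model.*

Suppose $M$ is $n^{o(1)}$-regular and $\log m=\Theta(\log n)$. Then $\epsilon$ can be arbitrarily small, and $I_r=(1+o(1))pI_\theta$ near the threshold. The optimal sample complexity is $mnp^\star$, where
$$p^\star=\frac1{I_\theta}\max\Big\{\frac{\log m}{D},\ \max_{a\ne b}\frac{\log n-J_{ab}}{d_{ab}}\Big\}.\tag{4}$$

**Remark 1 (Two-level hierarchies).** Take $c$ clusters of $g$ groups, and let $\mathcal C$ be a direct sum of $[g,r]$ MDS codes. Then $D=(g-r+1)n/(gc)$. In the notation of [1], $J_{ab}=hI_g$ within a cluster and $J_{ab}=hI_{c1}+(g-1)hI_{c2}$ across clusters. Thus (4) becomes the formula of [1, 2].

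The binary matrices of [1] are automatically regular when their normalized distances are constant. The algorithm of [1] requires the graph to recover the clusters exactly, which Theorem 2 does not. On the other hand, [1] allows $nI_g$ to diverge slowly, whereas (1) requires order $\log n$. ∎

**Remark 2 (Gain from the relations).** An estimator that treats the groups separately needs order $km\log m$ observations. If the code has constant relative distance and the first condition in (2) is the binding one, then $O(m\log m)$ observations suffice. The gain is of order $k$, which can be a power of $n$. ∎

**Remark 3 (Larger rank).** A standard conjecture states that recovering $R$ bits from $O(R)$ random parities with constant noise takes time $2^{\Omega(R)}$. It rules out optimal polynomial-time completion at rank $R=\omega(\log n)$, even when the groups and the code are given.

To see this, take $q=2$, $m=n$, $k=R^3\le n$, a random linear code of dimension $R$, and independent uniform patterns. Then $D\ge n/3$ with high probability, so a union bound shows that maximum likelihood succeeds for some $p=O(R/n)$. At this rate the first item has $O(R)$ ratings, which come from distinct groups with high probability. They form an instance of the parity problem, and the rest of the input can be simulated. Polynomial-time completion would solve that instance in time $2^{o(R)}$. ∎

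## 4 Proposed Algorithm

The algorithm has four phases. The second, which learns the code, is the main new step.

### 4.1 Algorithm Description

**Phase 1 (Almost Exact Recovery of Groups):** Given a graph with adjacency matrix $A$, compute
$$\widehat X\in\arg\max\{\langle A,X\rangle:\ X\succeq0,\ X_{ij}\ge0,\ X_{ii}=1,\ X\mathbf 1=h\mathbf 1\}.$$
Define the distance between two users as the $\ell_1$ distance between their rows of $\widehat X$. While some user has at least $h/2$ unassigned users within distance $h/4$, form a *cell* from all unassigned users within distance $h/2$ of that user. Then bring all cells to size $h$ by moving surplus and unassigned users. If the loop does not produce $k$ cells, return any balanced partition.

Apply this procedure to $\mathcal G$, obtaining labels $\widehat\sigma$. For each user $i$, apply it also to the graph $\mathcal G^{(i)}$ in which the edges at $i$ are deleted, and name the resulting cells by their largest overlap with those of $\widehat\sigma$. From $\mathcal G^{(i)}$ and its cells, compute
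$$\widetilde Q^{(i)}_{ab}=\frac{\#\{\text{ordered adjacent pairs in cell }a\times\text{cell }b\}}{h^2}+\frac2n.$$

**Phase 2 (Exact Recovery of the Code):** We regard the ratings of an item as a sample from a mixture. Let $\mathcal W$ be a finite set of *words*. Let $\mathcal D$ be the convex set of distributions $\mu$ on $\mathcal W$ with $1/q\le|\mathcal W|\mu(w)\le q$ for all $w$, and put
$$\|\mu-\nu\|^2=|\mathcal W|\sum_w(\mu(w)-\nu(w))^2.$$
A mixture consists of *topics* $\mu\in\mathcal D$ with weights $\pi_\mu$. A *document* is generated by choosing one topic according to $\pi$ and drawing independent words from it.

**Theorem 3 (Learning the mixture).** *For every $q\ge2$ there is a constant $C$ with the following property. Suppose $|\mathcal W|\le N$ and there are at most $N$ topics, with arbitrary weights. Suppose distinct topics satisfy $\|\mu-\mu'\|^2>144\Delta$, where $N^{-2}\le\Delta\le1$.*

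*From $N^C$ independent documents of length $\lceil C\log N/\Delta\rceil$, one can compute a list of distributions in time $N^{O(1)}$. With probability $1-o(1)$ as $N\to\infty$, every member of the list is close to a topic, and every topic of weight at least $1/N$ is close to a member. Here "close" means $|\mathcal W|\,|\widehat\mu(w)-\mu(w)|\le5q/N$ for all $w$.*

We take $\mathcal W=[k]\times\mathcal A$. A rating $Y_{ij}$ gives the word $(\widehat\sigma(i),y)$, where $y=Y_{ij}$ with probability $1/2$ and $y$ is uniform otherwise. Apply Theorem 3 with $qN$ in place of $N$ and with
$$\Delta=\max\Big\{N^{-2},\ \frac{4C\log(qN)}{np}\Big\}.\tag{5}$$
Each document consists of ratings of a new random item, read in random order. From each returned $\widehat\mu$, form the pattern $x_a=\arg\max_y\widehat\mu(a,y)$. Let $\widehat{\mathcal C}$ be the code that these patterns define in the chosen model.

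The algorithm behind Theorem 3 repeatedly improves a list of approximate topics. A topic is *heavy* if its weight is at least $N^{-3}$. A *$\delta$-cover* is a list of at most $N^4$ members of $\mathcal D$ such that every heavy topic is within squared distance $\delta$ of a member. A cover may also contain members far from all topics.

To *route* a document to a list at scale $\delta$, read $\ell=\lceil180q\log N/\delta\rceil$ words and choose the member $\nu$ that minimizes
$$\|\nu\|^2-\frac{2|\mathcal W|}{\ell}\sum_{t\le\ell}\nu(w_t).$$

> **Algorithm 1 (Halving a cover).** The input is a $\delta$-cover. Set
> $$T=\Big\lceil\frac{256q^5\log N}{\delta}\Big\rceil,\quad B=e^{3q^5\delta T},\quad\Lambda=64NT^2B^2,\quad\xi=\frac1{128N^3T^2}.$$
> Perform Steps 1–3 for each member $\nu$ of the cover, and then Step 4.
>
> 1. Let $V_0=\mathbb R$. For $s=1,\dots,T$, construct $V_s\subseteq L^2(\nu^{\otimes s})$ as follows.
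>    - Let $F$ be the vector of functions in an orthonormal basis of $V_{s-1}\otimes L^2(\nu)$. Put $\overline F=F\cdot\mathbf 1[|F|\le\Lambda]$.
>    - Draw $\lceil\Lambda^4N^{10}/\xi^2\rceil$ new documents, and read two disjoint strings $x,x'$ of $s$ words from each. Let $\widehat\Sigma$ be the symmetrized average of $\overline F(x)\overline F(x')^\top$.
>    - Let $V_s$ be spanned by the functions $z^\top F$, where $z$ runs over eigenvectors for the $N$ largest eigenvalues of $\widehat\Sigma$. Use all eigenvectors if there are fewer than $N$.
> 2. Let $F_T$ be an orthonormal basis of $V_T$. Draw $N^2$ strings from the distribution
> $$\Gamma(x)=\nu^{\otimes T}(x)\,|F_T(x)|^2/\dim V_T.$$
> 3. For each drawn string $x$ and each $s\le T$, form the distribution proportional to $\sqrt{\nu(w)\,\Gamma(w\mid x_1,\dots,x_{s-1})}$. Project it onto $\mathcal D$ and record the result as a candidate.
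> 4. Route $N^4$ new documents to the list of all candidates at scale $\delta/8$. Return the candidates that receive a document.

**Phase 3 (Exact Recovery of Rating Vectors):** For each item $j$, choose $x\in\widehat{\mathcal C}$ to maximize the number of observed entries with $Y_{ij}=x_{\widehat\sigma(i)}$. These patterns give estimates $\widehat v_1,\dots,\widehat v_k$.

**Phase 4 (Exact Recovery of Groups):** Let $e_i(c)$ be the number of neighbors of $i$ in cell $c$ of the partition computed from $\mathcal G^{(i)}$. Give user $i$ the rating vector $\widehat v_b$, where $b$ maximizes
$$S_i(b)=\sum_c\Big(e_i(c)\log\widetilde Q^{(i)}_{bc}-h\widetilde Q^{(i)}_{bc}\Big)+\sum_{j:\,Y_{ij}\text{ observed}}\log P_\theta\big(Y_{ij}\mid\widehat v_b(j)\big).$$

### 4.2 Computational Complexity

We count real arithmetic operations, and treat eigendecomposition and semidefinite programming as polynomial-time primitives.

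The spaces in Algorithm 1 are stored implicitly. Their orthonormal bases satisfy
$$F_s(x_1,\dots,x_s)=K_s(x_s)F_{s-1}(x_1,\dots,x_{s-1}),$$
where each matrix $K_s(w)$ has size at most $N\times N$. Define
$$G_T=\mathrm{Id}/\dim V_T,\qquad G_{s-1}=\sum_w\nu(w)K_s(w)^\top G_sK_s(w).$$
A prefix $x$ of length $s$ has $\Gamma$-probability $\nu^{\otimes s}(x)F_s(x)^\top G_sF_s(x)$. Hence the conditional distributions of $\Gamma$ can be computed, and $\Gamma$ can be sampled, in polynomial time.

For $N^{-2}\le\delta\le2q$, the quantities $T,B,\Lambda,1/\xi$ are all $N^{O(1)}$. In the low-rank model, $\widehat{\mathcal C}$ is listed by trying the at most $q^R$ assignments to a set of coordinates that determines a vector of the span. Phase 1 solves $n+1$ semidefinite programs. Phases 3 and 4 compare at most $N$ choices for each item and user.

The value of $\kappa$ given by our proof is small. The results are asymptotic, and we make no claim about performance at practical sizes.

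# Supplementary Material

## 1 List of Underlying Assumptions

- The parameters $q,\theta,A_0,\epsilon$ are fixed, and $\min\{m,n\}\to\infty$. No relation between $m$ and $n$ is required.
- The graph satisfies (1), and the matrix is $N$-regular.
- The constant $\kappa$ is chosen last and is sufficiently small. No other constant depends on it.

Besides the usual concentration inequalities, we use one result from [20, Corollary 3.12 and Remark 3.13]. Let a symmetric $n\times n$ matrix have independent centered entries on and above the diagonal, bounded by one in absolute value. If the variances in every row sum to at most $s^2$, then its operator norm is $O(s+\sqrt{\log n})$ with probability $1-o(1)$.

## 2 Proof of Theorem 1

### 2.1 Achievability proof

Every member of $\mathcal M(M)$ is $2N$-regular and has the same code as $M$. Since $d_{ab}\ge m/N$, its row distances are at least $(1-1/N)d_{ab}$. It therefore satisfies (2) with $\epsilon/2$. Apply Theorem 2 with $\epsilon/2$, and take $\kappa$ at most half the constant given there.

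### 2.2 Converse proof

We use a change of measure, as in [1, 19]. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $P,P'$ be product distributions that are exchanged by an involution of the sample space. Suppose each coordinate is either a possibly unobserved rating or an edge indicator whose two probabilities are positive and uniformly $o(1)$. Put $L=\log(P'/P)$ and $\mathcal E=-\log\sum\sqrt{PP'}$. Then*
$$P(L\ge0)\ge\tfrac12\exp\big(-\mathcal E-O(\sqrt{\mathcal E})\big).$$
*A rating whose true symbols differ contributes $I_r$ to $\mathcal E$. An edge with probabilities $x,y$ contributes $(\frac12+o(1))(\sqrt x-\sqrt y)^2$.*

**Failure on items.** Suppose $I_rD\le(1-\epsilon)\log m$. Choose $x,x'\in\mathcal C$ at minimum distance. Give each of $\lfloor m/N^2\rfloor$ fixed items one of these patterns, independently and uniformly, and reveal everything else.

Exchanging the two true symbols in each coordinate is an involution as in Lemma 1, and $\mathcal E=I_rD$. Each item therefore has Bayes error at least $\frac12P(L\ge0)\ge m^{-1+\epsilon-o(1)}$. The problems for different items are independent. If $2\kappa<\epsilon$, the probability of solving them all tends to zero.

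**Failure on users.** Suppose $I_rd_{ab}+J_{ab}\le(1-\epsilon)\log n$. Let $U$ contain $s=\lfloor h/\log^2n\rfloor$ users from each of groups $a$ and $b$. Reassign $U$ to these groups by a uniformly random balanced partition, and reveal everything else. Since $v_a\ne v_b$, recovering the matrix requires recovering this partition.

For $i\in U$, let $L_i$ be the log-likelihood ratio of the wrong group against the true one, computed from the ratings of $i$ and its edges leaving $U$. Given the partition, these variables are independent of each other and of the graph inside $U$.

The tree has an automorphism of order two that exchanges $a$ and $b$. Since equally many users were taken from these groups, it induces an involution of the users outside $U$. Combining this with the exchange of rating symbols, Lemma 1 gives $\mathbb P(L_i\ge0)\ge n^{-1+\epsilon-o(1)}$.

As $s\alpha\to0$, all but $o(s)$ users of $U$ have no neighbor in $U$, with high probability. If $\kappa<\epsilon$, the number of such users with $L_i\ge0$ tends to infinity in probability in each half of $U$. Exchanging one from each half preserves the likelihood of the graph inside $U$ and does not lower the remaining likelihood. Thus unboundedly many partitions are at least as likely as the truth. Maximum likelihood with uniform tie-breaking is Bayes optimal, and it succeeds with probability $o(1)$.

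Both priors are supported on $\mathcal M(M)$, so $P_e(\psi)\to1$. ∎

## 3 Proof of Theorem 2

**Phase 1 (Almost Exact Recovery of Groups):** The following lemma is proved in Appendix B.

**Lemma 2.** *There is $c_0=c_0(A_0)>0$ such that, for small $\kappa$, the following holds with probability $1-o(1)$. After relabeling, each of the $n+1$ partitions misplaces at most $n^{1-c_0}$ users. Moreover, for all $i,a,b$,*
$$Q_{ab}+1/n\le\widetilde Q^{(i)}_{ab}\le Q_{ab}+3/n.\tag{6}$$

We take $\kappa<c_0/2$. Then $n^{1-c_0}/h=o(1/N)$, so matching cells by overlap aligns the partitions correctly. For the analysis, we name the cells after their true groups.

**Phase 2 (Exact Recovery of the Code):** Condition on a graph for which Lemma 2 holds. The ratings are independent of the graph. A uniformly random user rating an item of pattern $x$ produces a word with distribution $\mu_x$, where
$$|\mathcal W|\,\mu_x(a,y)=\frac12+\frac q{2h}\sum_{i:\,\widehat\sigma(i)=a}P_\theta(y\mid x_{\sigma(i)})=\frac12+\frac q2P_\theta(y\mid x_a)+o(1/N).\tag{7}$$
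In particular, $\mu_x\in\mathcal D$.

Put $\lambda=1-\theta-\theta/(q-1)>0$. Without the error term in (7), the squared distance between $\mu_x$ and $\mu_{x'}$ would be $q\lambda^2d_{\rm H}(x,x')/(2k)$. Since $D/n\ge1/N$, distinct patterns satisfy
$$\|\mu_x-\mu_{x'}\|^2\ge\lambda^2D/(2n).$$
Also $I_r\le pI_\theta/(1-I_\theta)$, so (2) gives $np\ge pD\ge c_1\log m$ for a constant $c_1>0$. For small $\kappa$, the value (5) therefore satisfies $144\Delta<\lambda^2D/(2n)$. This verifies the hypotheses of Theorem 3.

That theorem requires $n_0=(qN)^C$ documents of length $\ell_0\le\min\{np/2,N^3\}$. An item has fewer than $np/2$ ratings with probability at most $e^{-np/8}$. Otherwise, its first $\ell_0$ raters are a uniform sample without replacement. Coupling the sampling of items and users with sampling with replacement shows that our documents are within total variation distance
$$n_0^2/m+n_0\big(\ell_0^2/n+m^{-c_1/8}\big)=o(1)$$
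of independent documents from the mixture. The weight of $\mu_x$ is the fraction of items with pattern $x$.

By Theorem 3 and (7), with probability $1-o(1)$ Phase 2 finds all frequent patterns and only patterns that occur. Regularity then gives $\widehat{\mathcal C}=\mathcal C$.

**Phase 3 (Exact Recovery of Rating Vectors):** It suffices to analyze the rule that uses the true code, because it agrees with the actual rule whenever $\widehat{\mathcal C}=\mathcal C$.

Fix an item with pattern $x$ and a competitor $x'\in\mathcal C$. If $x'$ has at least as many agreements as $x$, then
$$\prod_{i:\,Y_{ij}\text{ observed}}\sqrt{\frac{P_\theta(Y_{ij}\mid x'_{\widehat\sigma(i)})}{P_\theta(Y_{ij}\mid x_{\widehat\sigma(i)})}}\ge1.$$
The expectation of this product factors over users. The factor is one unless $x$ and $x'$ differ on the user's cell, which happens for at least $D$ users. For those users, it equals $1-pI_\theta$ if the user is correctly placed and is at most $1+O(p)$ otherwise.

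Since $n^{1-c_0}=o(D)$ and $p\le I_r/I_\theta$, Markov's inequality bounds the error probability by $\exp(-(1-o(1))I_rD)$. A union bound over $m$ items and $N$ competitors shows that all rating vectors are correct with probability $1-o(1)$.

**Phase 4 (Exact Recovery of Groups):** As before, we may analyze the scores with the true rating vectors and correctly named cells. Fix a user $i$ in group $a$, and condition on a graph $\mathcal G^{(i)}$ whose partition satisfies the conclusions of Lemma 2. The ratings and edges of $i$ are independent of this graph.

Fix $b\ne a$, omit the superscript on $\widetilde Q$, and put $\rho_c=(\widetilde Q_{bc}/\widetilde Q_{ac})^{1/2}$. By (6), $\rho_c\le\sqrt{n\alpha+3}$. Let $c(j)$ be the cell of user $j$. Using $1+t\le e^t$, we obtain
$$\log\mathbb E\,e^{(S_i(b)-S_i(a))/2}\le-I_rd_{ab}-\frac h2\sum_c(\widetilde Q_{bc}-\widetilde Q_{ac})+\sum_{j\ne i}Q_{a\sigma(j)}(\rho_{c(j)}-1).$$
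Replacing $c(j)$ with $\sigma(j)$ and including $j=i$ changes the last sum by at most
$$(n^{1-c_0}+1)\,\alpha\sqrt{n\alpha+3}=o(1),$$
because $n\alpha\le A_0k\log n$. By (6), $Q_{ac}(\rho_c-1)\le\widetilde Q_{ac}(\rho_c-1)+3/n$. Hence
$$\mathbb P[S_i(b)\ge S_i(a)]\le\exp(-I_rd_{ab}-\widetilde J_{ab}+4),$$
where $\widetilde J_{ab}$ is defined from $\widetilde Q$ as $J_{ab}$ is from $Q$.

The triangle inequality and (6) give $\widetilde J_{ab}^{1/2}\ge J_{ab}^{1/2}-\sqrt6$. Therefore $\widetilde J_{ab}\ge(1-\epsilon/4)J_{ab}-24/\epsilon$. By (2), the error probability is $O(n^{-1-\epsilon/2})$. A union bound over $n$ users and $k$ competitors completes the proof. ∎

## 4 Proof of Theorem 3

Throughout this section, $N$ is sufficiently large in terms of $q$.

### 4.1 Routing

**Lemma 3.** *Suppose a list of at most $N^{10}$ members of $\mathcal D$ contains $\nu_0$ with $\|\mu-\nu_0\|^2\le\delta$. With probability at least $1-N^{-10}$, a document of topic $\mu$ is routed at scale $\delta$ to a member within squared distance $4\delta$ of $\mu$.*

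*Proof.* The score of $\nu$ has expectation $\|\mu-\nu\|^2-\|\mu\|^2$. If $d^2=\|\mu-\nu\|^2>4\delta$, its expected score exceeds that of $\nu_0$ by at least $3d^2/4$.

The variable $2|\mathcal W|(\nu-\nu_0)(w)$ is bounded by $2q$ in absolute value. Its second moment is at most $4q\|\nu-\nu_0\|^2\le9qd^2$. By Bernstein's inequality, $\nu$ scores at most as much as $\nu_0$ with probability at most $\exp(-\ell d^2/(36q))\le N^{-20}$. Sum over the list. ∎

### 4.2 Halving a cover

**Lemma 4.** *If $N^{-2}\le\delta\le2q$, Algorithm 1 turns a $\delta$-cover into a $\delta/2$-cover with probability at least $1-1/N$.*

*Proof.* Fix a heavy topic $\mu$ and a member $\nu$ with $\|\mu-\nu\|^2\le\delta$. Put $f=\mu/\nu$. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to $\nu$ or its powers.

We have $\mathbb E_\nu f=1$, $0<f\le q^2$ and $\mathbb E_\nu(f-1)^2\le q\delta$. Expanding the fourth power gives $\mathbb E_\nu f^4\le1+11q^5\delta$. Thus
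$$1\le\|f\|_2\le q,\qquad\|f^{\otimes s}\|_4\le B\quad(s\le T).\tag{8}$$

**The space $V_T$ nearly contains $f^{\otimes T}$.** Condition on the construction before stage $s$. For each topic $\mu'$, let $u_{\mu'}$ be the mean of $\overline F$ under $\mu'^{\otimes s}$. The two strings of a document are independent given its topic, so $\widehat\Sigma$ has mean
$$\Sigma=\sum_{\mu'}\pi_{\mu'}u_{\mu'}u_{\mu'}^\top.$$
This matrix is positive semidefinite and has rank at most $N$, however much truncation affects the other topics. We need no other fact about those topics.

Since $|\overline F|\le\Lambda$, the expected squared Frobenius norm of $\widehat\Sigma-\Sigma$ is at most $\xi^2N^{-10}$. There are at most $N^4T\le N^7$ such estimates. With probability at least $1-N^{-3}$, all of them have operator-norm error at most $\xi$. Assume this event.

Let $z$ be a unit vector orthogonal to the selected eigenvectors. The $(N+1)$st eigenvalue of $\widehat\Sigma$ is at most $\xi$, so
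$$N^{-3}(z^\top u_\mu)^2\le z^\top\Sigma z\le2\xi.$$
The function $u_\mu^\top F$ is therefore within distance $\sqrt{2N^3\xi}=1/(8T)$ of $V_s$.

This function is the orthogonal projection of $f^{\otimes s}\mathbf 1[|F|\le\Lambda]$ onto $V_{s-1}\otimes L^2(\nu)$. That space has dimension at most $N^2$, so $\nu^{\otimes s}(|F|>\Lambda)\le N^2/\Lambda^2$. Hölder's inequality and (8) give
$$\big\|f^{\otimes s}\mathbf 1[|F|>\Lambda]\big\|_2\le B\sqrt{N/\Lambda}=1/(8T).$$

Let $e_s$ be the distance from $f^{\otimes s}$ to $V_s$. The distance from $f^{\otimes s}$ to $V_{s-1}\otimes L^2(\nu)$ is $\|f\|_2e_{s-1}$. Combining the three bounds,
$$e_s\le\|f\|_2\,e_{s-1}+1/(4T).$$
Since $e_0=0$ and $\|f\|_2\ge1$, the unit vector $\phi=f^{\otimes T}/\|f\|_2^T$ is within distance $1/4$ of $V_T$.

**The distribution $\Gamma$ gives substantial mass to a product distribution.** Let $g$ be the projection of $\phi$ onto $V_T$. Define the distribution
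$$\widetilde\mu=\nu f^2/\|f\|_2^2,\qquad\text{so that}\qquad\widetilde\mu^{\otimes T}=\nu^{\otimes T}\phi^2.$$
As $\|g\|_2\le1$, Cauchy–Schwarz gives $g(x)^2\le|F_T(x)|^2$. Also,
$$\widetilde\mu^{\otimes T}(g<\phi/2)\le4\|\phi-g\|_2^2\le1/4.$$
Hence, with probability at least $3/4$ for $x\sim\widetilde\mu^{\otimes T}$,
$$\Gamma(x)\ge\widetilde\mu^{\otimes T}(x)/(4N).\tag{9}$$

**Some conditional distribution of $\Gamma$ is close to $\widetilde\mu$.** Write $\Gamma_s=\Gamma(\cdot\mid x_1,\dots,x_{s-1})$, chosen arbitrarily on prefixes of probability zero. Put $b_s=\sum_w\sqrt{\Gamma_s(w)\widetilde\mu(w)}>0$. By successive conditioning,
$$\prod_{s=1}^T\frac1{b_s}\sqrt{\frac{\Gamma_s(x_s)}{\widetilde\mu(x_s)}}$$
has mean one under $\widetilde\mu^{\otimes T}$. It is therefore at most $4$ with probability at least $3/4$.

The strings that satisfy both this bound and (9) have $\widetilde\mu^{\otimes T}$-probability at least $1/2$. By (9), they have $\Gamma$-probability at least $1/(8N)$. Step 2 draws one of them except with probability $e^{-N/8}$.

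For such a string, $\prod_sb_s\ge1/(8\sqrt N)\ge1/N$. So some $s$ has $b_s\ge N^{-1/T}\ge1-(\log N)/T$. For this $s$,
$$\Big\|\sqrt{\Gamma_s/\nu}-f/\|f\|_2\Big\|_2^2=2(1-b_s)\le\frac{\delta}{128q^5}.\tag{10}$$

**The corresponding candidate is close to $\mu$.** Put $u=\|f\|_2\sqrt{\Gamma_s/\nu}$ and $\eta=\|u-f\|_2$. By (8) and (10), $\eta^2\le\delta/(128q^3)\le1/4$. Also $|\mathbb E_\nu u-1|\le\eta$.

Before projection, the candidate of Step 3 is $\nu\widehat f$, where $\widehat f=u/\mathbb E_\nu u$. We have $\|\widehat f-f\|_2\le2(1+q)\eta\le4q\eta$, and so
$$\|\nu\widehat f-\mu\|^2\le q\|\widehat f-f\|_2^2\le16q^3\eta^2\le\delta/8.$$
Projection onto the convex set $\mathcal D$ does not increase the distance to $\mu$.

**Pruning preserves the cover.** There are at most $N^6T\le N^{10}$ candidates. Each heavy topic occurs among the documents of Step 4 except with probability $e^{-N}$. By Lemma 3, its documents are routed within squared distance $\delta/2$ of it. The output has at most $N^4$ members. Summing over topics and documents, the total failure probability is at most
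$$N^{-3}+Ne^{-N/8}+Ne^{-N}+N^{-6}\le1/N.\qquad∎$$

### 4.3 From a cover to the topics

The uniform distribution alone is a $q$-cover. Choose $j$ with $q\le2^j\Delta<2q$, and apply Lemma 4 a total of $j=O(\log N)$ times, starting at scale $2^j\Delta$. With probability $1-o(1)$, this gives a $\Delta$-cover.

Route $N^6$ new documents to this cover at scale $\Delta$, and read one further word from each. For each member $\nu$, form a pool of the documents routed to members within distance $4\sqrt\Delta$ of $\nu$. If the pool has at least $N^5/2$ documents, output the empirical distribution of their further words.

By Lemma 3 and Chernoff bounds, the following hold with probability $1-o(1)$.

- Every document of a heavy topic is routed within distance $2\sqrt\Delta$ of that topic.
- At most $2N^4$ documents come from the remaining topics, whose total weight is at most $N^{-2}$.
- Every topic of weight at least $1/N$ supplies at least $N^5/2$ documents.

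All documents of a heavy topic belong to the pool of its nearest member. Thus each topic of weight at least $1/N$ produces an output. No pool contains two heavy topics, since they would be within distance $12\sqrt\Delta$. In every pool that produces an output, all but a fraction $4/N$ of the documents therefore have the same topic $\mu$.

Given the topics and the routing, the further words are independent. By Hoeffding's inequality and a union bound, all output frequencies are within $N^{-2}$ of their conditional means with probability $1-o(1)$. Since all topics lie in $\mathcal D$,
$$|\mathcal W|\,|\widehat\mu(w)-\mu(w)|\le1/N+4q/N\le5q/N.$$
The procedure uses $N^{O(1)}$ documents, each of length $O(\log N/\Delta)$. Its running time is $N^{O(1)}$ by Section 4.2 of the main text. ∎

## A Proof of Lemma 1

Let $P^*=e^{\mathcal E}\sqrt{PP'}$, which is a product distribution. The involution preserves $P^*$ and changes the sign of $L$. By symmetry and Jensen's inequality,
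$$P(L\ge0)=e^{-\mathcal E}\,\mathbb E^*\big[e^{-L/2}\mathbf 1[L\ge0]\big]\ge\tfrac12e^{-\mathcal E}\,\mathbb E^*e^{-|L|/2}\ge\tfrac12\exp\Big(-\mathcal E-\tfrac12\sqrt{\operatorname{Var}^*L}\Big).$$
It remains to show that $\operatorname{Var}^*L=O(\mathcal E)$.

A rating with different true symbols contributes $-\log(1-pI_\theta)=I_r$ to $\mathcal E$ and $O(p)=O(I_r)$ to the variance. An edge contributes
$$-\log\big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\big)=(\tfrac12+o(1))(\sqrt x-\sqrt y)^2$$
to $\mathcal E$ and $O(\sqrt{xy}\log^2(x/y))$ to the variance. The inequality between the geometric and logarithmic means gives $\sqrt{xy}\log^2(x/y)\le4(\sqrt x-\sqrt y)^2$. Sum over the coordinates. ∎

## B Proof of Lemma 2

We follow the method of [17]. Put
$$Z_{ij}=A_{ij}-Q_{\sigma(i)\sigma(j)},\qquad z_{ia}=\sum_{j:\,\sigma(j)=a}Z_{ij},\qquad\tau=\frac{h(\alpha-\beta)}{24},\qquad S=\sum_{i,a}(|z_{ia}|-\tau)_+.$$

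**Concentration.** Each $z_{ia}$ has mean $o(1)$ and variance at most $A_0\log n$. By (1) and Bernstein's inequality, $\mathbb E(|z_{ia}|-\tau)_+\le n^{-4c_0}$ for some $c_0=c_0(A_0)\in(0,1/4]$. Thus $S\le n^{1-2c_0}$ with probability $1-o(1)$.

With the same probability, the maximum degree is $o(\log^2n)$, and [20] gives $\|Z\|_{\rm op}=o(\log n)$. Deleting the edges at a vertex of degree $d$ changes $S$ by at most $2d$ and $\|Z\|_{\rm op}$ by at most $\sqrt d$. Hence all $n+1$ graphs simultaneously satisfy
$$S\le2n^{1-2c_0},\qquad\|Z\|_{\rm op}\le h(\alpha-\beta)/4.$$

**Error of the semidefinite program.** Let $X^*_{ij}=\mathbf 1[\sigma(i)=\sigma(j)]$, $E=\widehat X-X^*$ and $\gamma=\sum_{ij}|E_{ij}|$. The entries of $E$ are nonpositive within groups, nonnegative across groups, and sum to zero. Optimality of $\widehat X$ therefore gives
$$(\alpha-\beta)\gamma/2\le\langle Z,E\rangle.$$

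Let $\Pi=X^*/h$, an orthogonal projection. The matrix $(\mathrm{Id}-\Pi)E(\mathrm{Id}-\Pi)$ is positive semidefinite and has trace $\gamma/(2h)$. Its inner product with $Z$ is at most $(\alpha-\beta)\gamma/8$.

The rest of $\langle Z,E\rangle$ equals $\langle Z,H\rangle$, where $H=2E\Pi-\Pi E\Pi$. The entry $H_{ij}$ depends only on $i$ and $\sigma(j)$. Moreover, $|H_{ij}|\le3$ and $\sum_{ij}|H_{ij}|\le3\gamma$. Hence
$$\langle Z,H\rangle\le3\tau\gamma/h+3S=(\alpha-\beta)\gamma/8+3S.$$
It follows that $\gamma\le12S/(\alpha-\beta)$.

**Rounding.** Call a user *good* if its row of $E$ has $\ell_1$ norm at most $h/8$. The number of other users is at most $8\gamma/h\le S<h/4$. Good users in the same group are within distance $h/4$, and good users in different groups are at distance at least $7h/4$.

Each chosen center is within distance $h/4$ of an unassigned good user. By induction, its cell contains all good users of that group and no other good users. While a group has no cell, any of its good users qualifies as a center. Thus exactly $k$ cells are formed. Balancing moves at most $S$ good users, so at most $2S\le n^{1-c_0}$ users are misplaced.

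**Edge probabilities.** By Chebyshev's inequality, with probability $1-o(1)$ the number of ordered adjacent pairs between any two true groups $a,b$ is within $n^{3/4}$ of $h^2Q_{ab}$. Passing to the cells of $\mathcal G^{(i)}$ changes this number by $O(n^{1-c_0}\log^2n)$. For $\kappa<c_0/2$, both errors are $o(h^2/n)$. This proves (6). ∎
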